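# A Short Convergence Proof for Equilibrium Computation in Zero–Sum Continuous Stochastic Games with Switching Controller

Claude

*Autonomous unpublished manuscript*

## Abstract

Bonomi, Gatti, Panozzo, and Restelli (2012) gave an algorithm that computes an $\epsilon$–approximate Markov perfect equilibrium of a discounted two–player zero–sum polynomial stochastic game with switching controller. We give a short, self–contained proof of their theorem. Consecutive updates of the algorithm change disjoint sets of states, and this forces each change to be at most $\gamma$ times the previous one, where $\gamma<1$ is the discount factor. The size of the last change then bounds the gain from any deviation. The proof needs finitely many states, compact action sets, continuous rewards and transitions, and exact solutions of the programs that the algorithm calls. It gives $\epsilon=O(\gamma^{2n})$ after $n$ iterations. One further estimate recovers their bounds for exact equilibria of a polynomial approximation of the game, and corrects their bound for inexact ones.

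## Introduction

Computing equilibria of stochastic games is a basic problem in multiagent decision making. In the discounted zero–sum case, Shapley (1953) characterized the equilibrium utilities by a fixed point equation. When a single agent controls all the transitions, this equation can be solved by a linear program if actions are finite (Parthasarathy and Raghavan 1981), and by a semidefinite program (SDP) if actions lie in an interval and the game is polynomial (Shah and Parrilo 2007).

With a *switching controller*, the agent who controls the transitions depends on the state (Vrieze et al. 1983). For polynomial games of this kind, Bonomi et al. (2012) alternately solve the two single–controller parts. Their main theorem (Theorem 1 there) says that this procedure returns an approximate Markov perfect equilibrium (MPE) of any prescribed positive accuracy. Their argument makes the rewards non–negative, takes the equilibrium utilities as given, and asserts that the iterates increase toward them. To complete it, one must prove the monotonicity, identify the limit, and pass from convergence of utilities to the quality of the strategies, which is what the stopping test measures.

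We know of no other published proof of that theorem, but there is a standard route to it. The algorithm is a block version of Gauss–Seidel value iteration (van der Wal 1981; Kushner 2004). One can construct Shapley's fixed point, show that the sweeps contract toward it, and then bound the loss of greedy strategies (Williams and Baird 1993; Lagoudakis and Parr 2002). Our ingredients come from this literature, and we claim no novelty for contraction estimates or residual bounds. The simplification is that we compare the iterates only with each other, so that no equilibrium of the whole game has to be constructed or tracked.

We obtain the following.

- We prove the theorem in two short steps, for continuous data on compact action sets and exactly solved programs. The proof uses no monotonicity of the iterates and no sign condition, and it gives a geometric rate.
- We verify directly that the programs return what the algorithm expects, a fact that each route above also needs. We use the minimax theorem and Banach's fixed point theorem, and no conic duality.
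- We replace the chain of approximation results of Bonomi et al. by one estimate, for a bounded measurable game approximated by a continuous one. It shows that their Theorem 11 needs an additional term.

## Game model and solution concepts

A game has a finite set of states $S$, partitioned into $S_1$ and $S_2$, and a discount factor $\gamma\in(0,1)$. At state $s$, agents 1 and 2 simultaneously choose $x\in X_s$ and $y\in Y_s$, from non–empty compact subsets of Euclidean spaces. Agent 2 pays $r_s(x,y)$ to agent 1, and play moves to state $t$ with probability $p_{s,t}(x,y)$. This probability depends only on $x$ if $s\in S_1$ and only on $y$ if $s\in S_2$. We also allow *terminal* states, where all $p_{s,t}$ vanish and play ends after the payment.

All functions are bounded and Borel measurable. The game has *continuous data* if they are continuous, as in every polynomial game. A probability measure in place of an action denotes integration. We write $\|\cdot\|$ for the maximum norm and $v^+$ for the positive part of a vector $v$.

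Let $U_s(\pi,\tau)$ be the expected discounted reward from state $s$ under strategies $\pi$ and $\tau$, which may depend on the history. A stationary profile $(\alpha,\beta)$ consists of probability measures $\alpha_s$ on $X_s$ and $\beta_s$ on $Y_s$. It is an *$\epsilon$–MPE* if, from every state, neither agent can gain more than $\epsilon$ by deviating. An MPE is a $0$–MPE.

We use the minimax theorem in the following form (Glicksberg 1952). For a continuous function $f$ on $X_s\times Y_s$ there are a number $\operatorname{val}f$ and probability measures $\mu,\nu$, called *optimal*, such that $f(x,\nu)\le\operatorname{val}f\le f(\mu,y)$ for all $x,y$. In particular, $f\le g+c$ implies $\operatorname{val}f\le\operatorname{val}g+c$.

Following Shapley (1953), for $v\in\mathbb R^S$ we define the *local game*

$$Q_s^v(x,y)=r_s(x,y)+\gamma\sum_{t\in S}p_{s,t}(x,y)\,v_t .$$

It has two elementary properties. First,

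$$Q_s^v-Q_s^w\le\gamma\|(v-w)^+\|,\qquad\text{and so}\qquad |Q_s^v-Q_s^w|\le\gamma\|v-w\|. \tag{1}$$

With continuous data, the same inequalities hold for the values of the local games. Second, for all $v,\pi,\tau$,

$$U_s(\pi,\tau)=v_s+\mathbb E\sum_{j\ge0}\gamma^j\big(Q^v_{s_j}(x_j,y_j)-v_{s_j}\big), \tag{2}$$

where the sum runs over the stages of a play starting at $s_0=s$. Indeed, $\sum_t p_{s_j,t}(x_j,y_j)v_t$ is the conditional expectation of $v_{s_{j+1}}$ (read as $0$ after a terminal state), so the terms in $v$ telescope. If agent 2 plays a stationary $\beta$, conditioning on the history and on $x_j$ lets us replace $y_j$ by $\beta_{s_j}$ in (2). The same holds for agent 1.

## Equilibrium computation with polynomial games

Throughout this section the game has continuous data. Polynomiality matters only for solving the programs by SDP.

### Algorithm

The algorithm of Bonomi et al. maintains a vector $v$ and a stationary profile $(\alpha,\beta)$.

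> **Algorithm 1.** Set $v=0$ and repeat:
>
> 1. Solve $\mathrm{PS}_1(v)$ and $\mathrm{DS}_1(v)$. On $S_1$, overwrite $v,\alpha,\beta$ with the resulting $u,\alpha,\beta$.
> 2. Do the same on $S_2$, using $\mathrm{PS}_2(v)$ and $\mathrm{DS}_2(v)$.
> 3. Evaluate $\overline u=U(\alpha,\beta)$. Solve $\mathrm{BR}_1(\beta)$ and $\mathrm{BR}_2(\alpha)$, obtaining $u_1^*$ and $u_2^*$.
> 4. If $\max\{\|u_1^*-\overline u\|,\|\overline u-u_2^*\|\}\le\overline\epsilon$, return $(\alpha,\beta)$.

The primal program ranges over vectors $u$ equal to $v$ on $S_2$ and probability measures $\beta_s$:

$$(\mathrm{PS}_1)\qquad\min\sum_{s\in S_1}u_s\quad\text{s.t.}\quad Q_s^u(x,\beta_s)\le u_s\quad\forall s\in S_1,\ x\in X_s .$$

Its dual ranges over reals $z_s$ and finite measures $m_s\alpha_s$, with $m_s\ge0$ and $\alpha_s$ a probability measure:

$$(\mathrm{DS}_1)\qquad\max\sum_{s\in S_1}\Big(z_s+\gamma m_s\sum_{t\in S_2}p_{s,t}(\alpha_s)v_t\Big)$$

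$$\text{s.t.}\quad z_s\le m_s\,r_s(\alpha_s,y)\quad\forall s\in S_1,\ y\in Y_s,\qquad m_t=1+\gamma\sum_{s\in S_1}m_s\,p_{s,t}(\alpha_s)\quad\forall t\in S_1 .$$

The best response program ranges over $u\in\mathbb R^S$:

$$(\mathrm{BR}_1)\qquad\min\sum_{s\in S}u_s\quad\text{s.t.}\quad Q_s^u(x,\beta_s)\le u_s\quad\forall s\in S,\ x\in X_s .$$

The programs with index 2 are obtained by exchanging the agents and negating rewards and utilities.

We have corrected misprints in the original, following its prose. Its pseudocode reverses the stopping inequality. Its displayed dual carries the other agent's indices and conflates $m_s\alpha_s$ with $\alpha_s$. The program above is the dual of $\mathrm{PS}_1$, in the form used by Shah and Parrilo (2007).

The programs are designed to have the following two properties, which Lemma 3 verifies independently of what follows.

- **(A)** After an update of $S_i$, every $s\in S_i$ has $v_s=\operatorname{val}Q_s^v$, and $\alpha_s,\beta_s$ are optimal in $Q_s^v$.
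- **(B)** For any stationary $\alpha,\beta$ and every $s$, we have $u^*_{1,s}=\max_\pi U_s(\pi,\beta)$ and $u^*_{2,s}=\min_\tau U_s(\alpha,\tau)$.

By (B), the quantity tested in Step 4 is the least $\epsilon$ for which the current profile is an $\epsilon$–MPE. Call it $\epsilon_n$ at iteration $n$. Let $v^k$ be the vector after $k$ updates, so that iteration $n$ ends with $v^{2n}$, and put $d_k=\|v^k-v^{k-1}\|$.

**Theorem 1.** *Let the game have continuous data (for instance, polynomial data). For any choice of optimal solutions of the programs,*

$$\epsilon_n\le\frac{2\gamma^{2n-1}}{1-\gamma}\,d_2\qquad(n\ge1).$$

*Hence, for every $\overline\epsilon>0$, Algorithm 1 stops and returns an $\overline\epsilon$–MPE.*

*Proof.* *The changes shrink.* Let $k\ge3$. Updates $k-1$ and $k$ act on disjoint sets of states, so $\|v^k-v^{k-2}\|=\max\{d_k,d_{k-1}\}$. A state $s$ treated in update $k$ was last treated in update $k-2$. By (A) and (1),

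$$|v^k_s-v^{k-1}_s|=\big|\operatorname{val}Q_s^{v^k}-\operatorname{val}Q_s^{v^{k-2}}\big|\le\gamma\max\{d_k,d_{k-1}\}.$$

Thus $d_k\le\gamma\max\{d_k,d_{k-1}\}$. Since $\gamma<1$, this gives $d_k\le\gamma d_{k-1}$.

*The last change bounds every deviation.* Put $v=v^{2n}$ and $e=\gamma d_{2n}\le\gamma^{2n-1}d_2$. By (A), the current $\alpha_s,\beta_s$ are optimal in a local game of value $v_s$, namely $Q_s^{v^{2n-1}}$ if $s\in S_1$ and $Q_s^v$ if $s\in S_2$. By (1), that game is within $e$ of $Q_s^v$. So, for all $s,x,y$,

$$Q_s^v(x,\beta_s)\le v_s+e,\qquad Q_s^v(\alpha_s,y)\ge v_s-e. \tag{3}$$

Inserting (3) into (2) and using (B), we get, at every state,

$$v-\frac e{1-\gamma}\le u_2^*\le\overline u\le u_1^*\le v+\frac e{1-\gamma}. \tag{4}$$

Therefore $\epsilon_n\le2e/(1-\gamma)$. □

The proof works from any initial vector. From $v=0$, the constant is explicit. If all $|r_s|\le R$, then (A) gives $|v_s^k|\le R+\gamma\|v^k\|$ on the updated states, so by induction $\|v^k\|\le R/(1-\gamma)$. Since $v^1$ vanishes on $S_2$, we get $d_2\le\|v^2\|\le R/(1-\gamma)$.

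The existence of an equilibrium follows as a by–product.

**Corollary 2.** *Under the same assumptions, run the loop without stopping. Then $v^k$ and $\overline u$ converge to a common vector $v^*$. The profiles have weak limit points, and each of these is an MPE with utilities $v^*$.*

*Proof.* The $d_k$ are summable, so $v^k$ converges, and by (4) $\overline u$ has the same limit. The probability measures on a compact set form a weakly compact set. At any limit point, (3) holds with $v=v^*$ and $e=0$, and (2) gives the claim. □

### Correctness of the programs

Property (A) is the single–controller theorem of Parthasarathy and Raghavan (1981) and Shah and Parrilo (2007), with the utilities outside $S_i$ held fixed. Property (B) is the linear programming characterization of Markov decision processes. We prove both, so that Theorem 1 relies on neither as a citation.

**Lemma 3.** *With continuous data, all the programs have optimal solutions, and any optimal solutions satisfy (A) and (B).*

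*Proof.* By symmetry, consider index 1. By (1) and Banach's theorem, there is a vector $w$, equal to $v$ on $S_2$, with $w_s=\operatorname{val}Q_s^w$ on $S_1$.

*Primal.* If $(u,\beta)$ is feasible, then $\operatorname{val}Q_s^u\le u_s$ on $S_1$. By (1), $w_s-u_s\le\gamma\|(w-u)^+\|$ on $S_1$, and this holds trivially on $S_2$. Hence $(w-u)^+=0$, that is, $w\le u$. Moreover, $(w,\beta)$ is feasible exactly when every $\beta_s$ is optimal in $Q_s^w$. These pairs are therefore the optimal solutions.

*Dual.* Fix any $\alpha$ and let $P=(p_{s,t}(\alpha_s))_{s,t\in S_1}$. The equations for $m$ have the unique solution $m=\sum_{j\ge0}(\gamma P^{T})^j\mathbf 1\ge\mathbf 1$. The best $z_s$ is $m_s\min_y r_s(\alpha_s,y)$. Transitions from $S_1$ do not depend on $y$, so the objective equals

$$\sum_s m_s\min_yQ_s^w(\alpha_s,y)-\gamma\sum_{s,t}m_sP_{s,t}w_t=\sum_sw_s-\sum_sm_s\Big(w_s-\min_yQ_s^w(\alpha_s,y)\Big).$$

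Here all sums are over $S_1$, and we used $\gamma\sum_sm_sP_{s,t}=m_t-1$. Each bracket is non–negative, and it vanishes exactly when $\alpha_s$ is optimal in $Q_s^w$. So the maximum is attained precisely at such $\alpha$. This proves (A).

*Best response.* Repeat the fixed point and primal arguments with $S$ in place of $S_1$ and $\max_xQ_s^u(x,\beta_s)$ in place of $\operatorname{val}Q_s^u$. They show that $\mathrm{BR}_1$ has a unique optimal solution $b$, and that $b_s=\max_xQ_s^b(x,\beta_s)$. By (2), $U(\pi,\beta)\le b$, with equality when $\pi$ plays a maximizer at each state. This proves (B). □

### Semidefinite programming formulation

In a polynomial game on intervals, the programs involve the measures $\beta_s$ and $m_s\alpha_s$ only linearly, through finitely many moments. The constraints indexed by actions say that univariate polynomials are non–negative on an interval. Such polynomials and such moment vectors have exact semidefinite descriptions (Parrilo 2006; Shah and Parrilo 2007), which is how Bonomi et al. solve the programs. Any measures with the optimal moments are optimal solutions, so Theorem 1 applies however the strategies are recovered from their moments.

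## Equilibrium approximation with non–polynomial games

Let $\mathcal G$ have bounded measurable data, and let $\tilde{\mathcal G}$ have continuous data, for instance polynomial. Assume that the two games have the same states, terminal states, actions, and discount factor, and that

$$|r_s-\tilde r_s|\le\delta,\qquad|p_{s,t}-\tilde p_{s,t}|\le\rho .$$

Let $N(s)$ be the set of states reachable from $s$ in one step in either game, and let $q=\max_s|N(s)|$. Let $l(s)$ be the largest number of such steps that can be taken from $s$, possibly $\infty$. With $\gamma^\infty=0$, define

$$h_s=\frac{1-\gamma^{l(s)+1}}{1-\gamma},\qquad\Phi(v)=\max_s\,\min_{c\in\mathbb R}\sum_{t\in N(s)}|v_t-c| .$$

The minimum is attained at a median. It thus equals the sum of the $\lfloor|N(s)|/2\rfloor$ largest entries minus the sum of the $\lfloor|N(s)|/2\rfloor$ smallest, which is the quantity used by Bonomi et al.

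The next proof treats the best response and the profile separately, as do Subramanian, Sinha, and Mahajan (2023, Theorem 1). Bounds of this type go back to Whitt (1980).

**Theorem 4.** *Let $(\alpha,\beta)$ be an $\tilde\epsilon$–MPE of $\tilde{\mathcal G}$, with utilities $\tilde u$ in $\tilde{\mathcal G}$. In $\mathcal G$, the gain of either agent from deviating, starting at $s$, is at most*

$$\tilde\epsilon+\Big(2\delta+2\gamma\rho\,\Phi(\tilde u)+\tfrac12\gamma\rho q\tilde\epsilon\Big)h_s .$$

*Proof.* Since $\sum_t(p_{s,t}-\tilde p_{s,t})=0$, subtracting a constant from $v$ does not change $Q_s^v-\tilde Q_s^v$. Hence

$$|Q_s^v-\tilde Q_s^v|\le\eta(v):=\delta+\gamma\rho\,\Phi(v).$$

Let $b$ solve $\mathrm{BR}_1(\beta)$ in $\tilde{\mathcal G}$. Then $\tilde Q_s^b(x,\beta_s)\le b_s$ and $\tilde Q_s^{\tilde u}(\alpha_s,\beta_s)=\tilde u_s$ for all $s,x$. Play from $s$ lasts at most $l(s)+1$ stages, so (2), applied in $\mathcal G$, gives

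$$U_s(\pi,\beta)\le b_s+\eta(b)h_s,\qquad U_s(\alpha,\beta)\ge\tilde u_s-\eta(\tilde u)h_s .$$

By (B), every entry of $b-\tilde u$ lies in $[0,\tilde\epsilon]$. Shifting $c$ by $\tilde\epsilon/2$ then gives $\Phi(b)\le\Phi(\tilde u)+q\tilde\epsilon/2$. Subtracting the two displayed inequalities proves the bound for agent 1. Agent 2 is symmetric. □

Bonomi et al. implicitly give the two games the same transition graph, and they treat absorbing states as terminal. In that setting, the case $\tilde\epsilon=0$ is their Theorem 9 for trees and their Corollary 10 for graphs. These contain their Theorems 2, 4, and 7 and Corollaries 5 and 8.

**Corollary 5.** *Run Algorithm 1 on $\tilde{\mathcal G}$ with exact solutions and without stopping, and let $v^*$ be the limit in Corollary 2. The profile of iteration $n$ is an $\epsilon_n'$–MPE of $\mathcal G$, where*

$$\limsup_{n\to\infty}\epsilon_n'\le\frac{2\big(\delta+\gamma\rho\,\Phi(v^*)\big)}{1-\gamma}.$$

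*Proof.* Apply Theorem 4, noting that $\tilde\epsilon\to0$ by Theorem 1, that $\tilde u\to v^*$ by Corollary 2, and that $\Phi$ is continuous. □

Theorem 11 of Bonomi et al. asserts the bound for an arbitrary $\tilde\epsilon$–MPE without the term in $\rho\tilde\epsilon$. That term vanishes when $\rho=0$, but it cannot be dropped in general.

To see this, take a state with reward $xy$ on $[0,1]^2$, and a terminal state with reward $0$. Play stays in the first state with probability $\frac12$ in $\tilde{\mathcal G}$ and $\frac12+\rho$ in $\mathcal G$, where $0<\rho<\frac12$. Otherwise it moves to the terminal state. The profile $(x,y)=(0,1)$ has utility $0$, and so does every MPE. Thus $\delta=\Phi=0$, whichever of these profiles is used to define $\Phi$. Yet the largest gain from deviating is $\tilde\epsilon=1/(1-\gamma/2)$ in $\tilde{\mathcal G}$, and $1/(1-\gamma/2-\gamma\rho)>\tilde\epsilon$ in $\mathcal G$.

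## Conclusions

For discounted games with continuous data and exactly solved programs, the correctness of the algorithm of Bonomi et al. reduces to the inequality $d_k\le\gamma\max\{d_k,d_{k-1}\}$ and one telescoping sum. The same sum gives the approximation bounds. The switching controller assumption enters the proofs only through the dual program, so Theorem 1 holds for any two–block method whose updates satisfy (A) and whose test satisfies (B). We have not analyzed the effect of numerical error in the SDP solver.

## References

Bonomi, G.; Gatti, N.; Panozzo, F.; and Restelli, M. 2012. Computing equilibria in two–player zero–sum continuous stochastic games with switching controller. In *AAAI*.

Glicksberg, I. L. 1952. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the AMS* 3(1):170–174.

Kushner, H. J. 2004. The Gauss–Seidel numerical procedure for Markov stochastic games. *IEEE Transactions on Automatic Control* 49(10).

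Lagoudakis, M. G., and Parr, R. 2002. Value function approximation in zero–sum Markov games. In *UAI*. arXiv:1301.0580.

Parrilo, P. A. 2006. Polynomial games and sum of squares optimization. In *CDC*, 2855–2860.

Parthasarathy, T., and Raghavan, T. E. S. 1981. An orderfield property for stochastic games when one player controls transition probabilities. *Journal of Optimization Theory and Applications* 33(3):375–392.

Shah, P., and Parrilo, P. A. 2007. Polynomial stochastic games via sum of squares optimization. In *CDC*, 745–750. Extended version: arXiv:0806.2469.

Shapley, L. S. 1953. Stochastic games. *Proceedings of the National Academy of Sciences* 39(10):1095–1100.

Subramanian, J.; Sinha, A.; and Mahajan, A. 2023. Robustness and sample complexity of model–based MARL for general–sum Markov games. *Dynamic Games and Applications* 13. arXiv:2110.02355.

van der Wal, J. 1981. *Stochastic Dynamic Programming*. Mathematical Centre Tracts 139.

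Vrieze, O. J.; Tijs, S. H.; Raghavan, T. E. S.; and Filar, J. A. 1983. A finite algorithm for the switching control stochastic game. *OR Spektrum* 5(1):15–24.

Whitt, W. 1980. Representation and approximation of noncooperative sequential games. *SIAM Journal on Control and Optimization* 18(1):33–48.

Williams, R. J., and Baird, L. C. 1993. Tight performance bounds on greedy policies based on imperfect value functions. Technical Report NU–CCS–93–14, Northeastern University.
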